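# Primal-Dual Splitting for Structured Monotone Inclusion: An Exact Cocoercivity Threshold for the Half-Forward Algorithm and Rescaled Forward–Backward Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We improve the two convergence theorems of Chen, Luo, Tang and Dong for monotone inclusions containing parallel sums and a $\mu^{-1}$-cocoercive operator. The main result concerns their forward–backward–half-forward algorithm with constant step $\gamma$. Consider all solvable problems whose outer linear operator has norm at most $\ell$ and whose inner linear operators have norms below $1/\gamma$. The algorithm converges weakly on all of them if and only if $\gamma\ell<1$ and $\gamma\mu\le2\varphi(\gamma^2\ell^2)$, where $\varphi$ is defined by explicit scalar inequalities. The bound of Briceño-Arias and Davis has $1-t$ in place of $\varphi(t)$. We show that $\varphi(t)/(1-t)$ exceeds $1$ and tends to $2$ as $t\to1$, and we compute $\varphi(t)$ for $t\le1/5$. For the forward–backward type algorithm, under the usual upper bounds on the parameters, all steps may be multiplied by a common factor that oscillates or vanishes, subject to two series conditions.

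**Keywords:** primal-dual algorithm; monotone inclusion; cocoercive operator; parallel sum; step size

## 1. Introduction

Parallel sums of linearly composed monotone operators appear in the optimality conditions of imaging models with infimal convolution regularizers. Splitting methods for them go back to Becker and Combettes [2]. Boţ and Hendrich [3] considered the following formulation.

**Problem 1.** *Let $\mathcal H$ and $\mathcal G_i,\mathcal X_i,\mathcal Y_i$, $i=1,\dots,m$, be real Hilbert spaces, $r_0\in\mathcal H$ and $r_i\in\mathcal G_i$. Let $A,B_i,D_i$ be maximally monotone on $\mathcal H,\mathcal X_i,\mathcal Y_i$, respectively, and let $C:\mathcal H\to\mathcal H$ be $\mu^{-1}$-cocoercive, $\mu>0$. Let $L_i:\mathcal H\to\mathcal G_i$, $K_i:\mathcal G_i\to\mathcal X_i$ and $M_i:\mathcal G_i\to\mathcal Y_i$ be nonzero bounded linear operators. Find $x$ such that*
$$r_0\in Ax+\sum_{i=1}^mL_i^*\big((K_i^*B_iK_i)\,\square\,(M_i^*D_iM_i)\big)(L_ix-r_i)+Cx.\tag{1}$$

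Write $Lx=(L_ix)_i$ and $r=(r_1,\dots,r_m)$, and let $K,M,B,D$ act componentwise. We call $L$ the outer and $K,M$ the inner linear operators. A *primal-dual solution* is a point $\mathbf x=(x,p,q,z,y,v)$ with
$$r_0-L^*v\in Ax+Cx,\quad p\in BKz,\quad q\in DMy,\quad K^*p=M^*q=v,\quad z+y=Lx-r.\tag{2}$$

The forward–backward (FB) type algorithm of [3] uses a step $\tau>0$ and blockwise positive steps $\sigma=(\sigma_i)_i$ and $\theta_j=(\theta_{j,i})_i$:
$$\left\lfloor\begin{aligned}
&\tilde x_n=J_{\tau A}(x_n-\tau(Cx_n+L^*v_n-r_0))\\
&\tilde p_n=J_{\theta_1B^{-1}}(p_n+\theta_1Kz_n),\qquad \tilde q_n=J_{\theta_2D^{-1}}(q_n+\theta_2My_n)\\
&\tilde z_n=z_n+\theta_3(\tilde v_n-K^*(2\tilde p_n-p_n)),\qquad \tilde y_n=y_n+\theta_4(\tilde v_n-M^*(2\tilde q_n-q_n))\\
&\tilde v_n=v_n+\sigma(L(2\tilde x_n-x_n)-r-\tilde z_n-\tilde y_n)\\
&\mathbf x_{n+1}=\mathbf x_n+\lambda_n(\tilde{\mathbf x}_n-\mathbf x_n).
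\end{aligned}\right.\tag{3}$$
Chen, Luo, Tang and Dong [1, Theorem 1] enlarged its parameter range. They also introduced the forward–backward–half-forward (FBHF) type algorithm
$$\left\lfloor\begin{aligned}
&\tilde x_n=J_{\gamma_nA}(x_n-\gamma_n(Cx_n+L^*v_n-r_0))\\
&\tilde p_n=J_{\gamma_nB^{-1}}(p_n+\gamma_nKz_n),\qquad \tilde q_n=J_{\gamma_nD^{-1}}(q_n+\gamma_nMy_n)\\
&\tilde z_n=z_n+\gamma_n(\tilde v_n-K^*p_n),\qquad \tilde y_n=y_n+\gamma_n(\tilde v_n-M^*q_n)\\
&\tilde v_n=v_n+\gamma_n(Lx_n-r-\tilde z_n-\tilde y_n)\\
&\mathbf x_{n+1}=\tilde{\mathbf x}_n+\gamma_n\mathbf S(\mathbf x_n-\tilde{\mathbf x}_n),
\end{aligned}\right.\tag{4}$$
where $\mathbf S\mathbf x=(L^*v,-Kz,-My,K^*p,M^*q,-Lx)$. In both schemes, the equations for $(\tilde z_n,\tilde y_n,\tilde v_n)$ have scalar coefficients and are solved in closed form. By [1, Theorem 2], (4) converges weakly on solvable problems if $\inf\gamma_n>0$ and $\bar\gamma=\sup\gamma_n$ satisfies
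$$\bar\gamma\mu<2(1-\bar\gamma^2l^2),\qquad l^2=\max\Big\{\sum_i\|L_i\|^2,\|K\|^2,\|M\|^2\Big\}.\tag{5}$$

Condition (5) comes from the extension of Tseng's method [5] by Briceño-Arias and Davis [4]. The later schemes in [6,7] retain this bound when specialized to that method. Larger steps are known after adding a projection correction [8], and for Chambolle–Pock type methods [9,10]. We know of no result that goes beyond the bound of [4] for the unmodified iteration (4).

For iteration-dependent steps in schemes such as (3), the variable metric theory [11,12] requires quasi-monotone metrics or metrics of bounded variation. The line search methods [7,13] avoid this by changing the extrapolation.

This paper makes two contributions.

1. We replace $1-t$ in (5) by a strictly larger function $\varphi(t)$, for constant or slowly varying steps (Theorem 2). We prove that $\varphi$ is the exact threshold over the class of problems with $\gamma\|K\|<1$ and $\gamma\|M\|<1$ (Theorem 3). This is our main result.
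2. We extend [1, Theorem 1] to steps with a common factor that may oscillate forever or tend to zero, and obtain a rate for the residual (Theorem 1).

Several tools come from control theory. Weighting the monotonicity inequalities between different iterates is the multiplier method of Zames and Falb [14], used in optimization in [15]. Our continuation argument follows [16], and the exactness of scalings for three complex blocks at one frequency goes back to Doyle [17]. The new step is to show that, for (4), one pair of parameters serves all frequencies and can be realized by monotonicity between iterates at distance one and two.

Section 2 collects preliminaries. Section 3 contains the main results and their application to convex minimization. Section 4 evaluates the new bounds, and Section 5 concludes.

## 2. Preliminaries

We use the terminology of [21]. The resolvent of $A$ is $J_A=(\mathrm{Id}+A)^{-1}$, and $A_1\square A_2=(A_1^{-1}+A_2^{-1})^{-1}$. The operator $C$ is $\mu^{-1}$-cocoercive if $\langle Cx-Cx',x-x'\rangle\ge\mu^{-1}\|Cx-Cx'\|^2$ for all $x,x'$. We write $\|x\|_U^2=\langle Ux,x\rangle$, and $F\succeq0$ or $F\succ0$ for a positive semidefinite or definite form. The letter $c$ denotes constants independent of $n$.

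**Lemma 1** ([21], Lemmas 5.31 and 2.47, Proposition 20.38).

*(i) If nonnegative sequences satisfy $a_{n+1}\le(1+\epsilon_n)a_n-b_n+\epsilon_n'$ with $\sum(\epsilon_n+\epsilon_n')<\infty$, then $(a_n)$ converges and $\sum b_n<\infty$.*

*(ii) Let $T$ be maximally monotone with a zero. Suppose that $\|x_n-\bar x\|$ converges for every zero $\bar x$, that $x_n-\tilde x_n\to0$, and that $\operatorname{dist}(0,T\tilde x_n)\to0$. Then $(x_n)$ converges weakly to a zero of $T$.*

The next fact is classical.

**Lemma 2.** *The joint range of three Hermitian forms on $\mathbb C^N$ is a convex cone.*

**Proof.** Let $F_1,F_2,F_3$ be their matrices. The set of triples $(\operatorname{tr}F_jX)_j$ with $X\succeq0$ is a convex cone. Suppose $X=UU^*$, where $U$ has $k\ge2$ independent columns. Since $k^2>3$, some Hermitian $H\ne0$ satisfies $\operatorname{tr}F_jUHU^*=0$ for all $j$. Rescale $H$ so that its largest eigenvalue is $1$. Then $U(I-H)U^*\succeq0$ gives the same triple and has smaller rank. Hence rank at most one suffices. □

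## 3. Main Results

On the Hilbert direct sum containing $\mathbf x=(x,p,q,z,y,v)$, define
$$\mathbf A\mathbf x=(Ax-r_0)\times B^{-1}p\times D^{-1}q\times\{(-v,-v,r+z+y)\},\qquad \mathbf Q\mathbf x=(Cx,0,\dots,0),$$
and $\mathbf T=\mathbf A+\mathbf S+\mathbf Q$. The operator $\mathbf S$ is skew.

**Lemma 3** ([3]; [1, Lemma 2]). *The operators $\mathbf A$ and $\mathbf T$ are maximally monotone. The zeros of $\mathbf T$ are the solutions of (2), and their first components are exactly the solutions of (1).*

Throughout this section, $\mathbf d_n=\mathbf x_n-\tilde{\mathbf x}_n$.

### 3.1. The Forward–Backward Type Algorithm with Rescaled Steps

Let $\bar\alpha>0$ be given by
$$\bar\alpha^2=\max\Big\{\tau\sum_i\sigma_i\|L_i\|^2,\ \max_i\theta_{1,i}\theta_{3,i}\|K_i\|^2,\ \max_i\theta_{2,i}\theta_{4,i}\|M_i\|^2\Big\}.$$

**Theorem 1.** *Suppose that (1) has a solution. At iteration $n$ of (3), multiply all steps by $\nu_n>0$. Put*
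$$\beta_n=\frac1\mu\Big(\frac1{\nu_n\tau}-\nu_n\sum_i\sigma_i\|L_i\|^2\Big),\quad \bar\lambda_n=2-\frac1{2\beta_n},\quad \kappa_n=\lambda_n(\bar\lambda_n-\lambda_n),\quad \rho_n=\Big|\frac{\nu_{n+1}}{\nu_n}-1\Big|.$$
*Assume that*

*(i) $\sup_n\nu_n\bar\alpha<1$, $2\beta_n>1$ and $\lambda_n\in[0,\bar\lambda_n]$;*

*(ii) $\sum\kappa_n\nu_n^2=\infty$;*

*(iii) $\sum\rho_n^2/\kappa_n<\infty$, where $0/0=0$.*

*Then $(\mathbf x_n)$ converges weakly to a primal-dual solution, and*
$$\operatorname{dist}(0,\mathbf T\tilde{\mathbf x}_n)=o\Big(\big(\textstyle\sum_{j\le n}\kappa_j\nu_j^2\big)^{-1/2}\Big).$$

**Proof.** Let $\boldsymbol\Sigma=\operatorname{diag}(\tau,\theta_1,\theta_2,\theta_3,\theta_4,\sigma)^{-1}$ and
$$\mathbf R\mathbf x=(-L^*v,Kz,My,K^*p,M^*q,-Lx),\qquad \mathbf U_n=\boldsymbol\Sigma+\nu_n\mathbf R,\qquad \mathbf V_n=\mathbf U_n/\nu_n.$$
The iteration says that $\mathbf w_n:=\mathbf V_n\mathbf d_n\in(\mathbf A+\mathbf S)\tilde{\mathbf x}_n+\mathbf Q\mathbf x_n$. Young's inequality gives $|\langle\mathbf R\mathbf x,\mathbf x\rangle|\le\bar\alpha\|\mathbf x\|^2_{\boldsymbol\Sigma}$ and $\|\mathbf x\|_{\mathbf V_n}^2\ge\mu\beta_n\|x\|^2$. In particular, the $\mathbf U_n$-norms are uniformly equivalent to the original norm.

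Suppose $\mathbf w\in(\mathbf A+\mathbf S)\tilde{\mathbf x}+\mathbf Q(\tilde{\mathbf x}+\mathbf d)$, and likewise with primes. Monotonicity and cocoercivity give
$$\langle\mathbf w-\mathbf w',\tilde{\mathbf x}-\tilde{\mathbf x}'\rangle\ge-\frac\mu4\|d_x-d_x'\|^2\ge-\frac1{4\beta_n}\|\mathbf d-\mathbf d'\|^2_{\mathbf V_n}.\tag{6}$$
Let $\Pi$ be the projection onto the components $(z,y,v)$. These components of $(\mathbf A+\mathbf S)\mathbf x$ are $(K^*p-v,\,M^*q-v,\,r+z+y-Lx)$. This yields the identity
$$\langle\mathbf R(\tilde{\mathbf x}-\tilde{\mathbf x}'),\tilde{\mathbf x}-\tilde{\mathbf x}'\rangle=2\langle\Pi(\mathbf w-\mathbf w'),\tilde{\mathbf x}-\tilde{\mathbf x}'\rangle.\tag{7}$$
Put $\epsilon_n=\rho_n^2/\kappa_n$. Since $\kappa_n\le1$, we have $\rho_n^2\le\epsilon_n\to0$.

*Step 1: distances.* Let $\bar{\mathbf x}\in\operatorname{zer}\mathbf T$, $\mathbf e_n=\mathbf x_n-\bar{\mathbf x}$ and $E_n=\|\mathbf e_n\|^2_{\mathbf U_n}$. By (6), $2\langle\mathbf U_n\mathbf d_n,\mathbf e_n\rangle\ge\bar\lambda_n\|\mathbf d_n\|^2_{\mathbf U_n}$. Hence $\|\mathbf d_n\|\le c\|\mathbf e_n\|$ and $\|\mathbf e_{n+1}\|_{\mathbf U_n}^2\le E_n-\kappa_n\|\mathbf d_n\|^2_{\mathbf U_n}$. Moreover,
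$$\nu_n|\langle\mathbf R(\mathbf e_n-\lambda\mathbf d_n),\mathbf e_n-\lambda\mathbf d_n\rangle|\le c\|\mathbf d_n\|\|\mathbf e_n\|\qquad(0\le\lambda\le2).\tag{8}$$
For $\lambda=1$ this follows from (7), and the other values follow by expansion. Therefore
$$E_{n+1}\le E_n-\kappa_n\|\mathbf d_n\|_{\mathbf U_n}^2+c\rho_n\|\mathbf d_n\|\|\mathbf e_n\|\le(1+c\epsilon_n)E_n-\tfrac12\kappa_n\|\mathbf d_n\|^2_{\mathbf U_n}.$$
By Lemma 1(i), $(E_n)$ converges and $\sum\kappa_n\nu_n^2\|\mathbf w_n\|^2<\infty$.

*Step 2: residuals.* We show that $G_n=\|\mathbf w_n\|^2_{\mathbf U_n^{-1}}$ satisfies $G_{n+1}\le(1+c\epsilon_n)G_n$ for large $n$. Drop the index $n$ from scalars, and let $[\cdot,\cdot]$ and $|\cdot|$ refer to $\mathbf U_n^{-1}$. Put $\mathbf h=\mathbf w_n-\mathbf w_{n+1}$ and $\mathbf f=(\mathbf V_{n+1}-\mathbf V_n)\mathbf d_{n+1}$. Then $|\mathbf f|\le c\rho|\mathbf w_{n+1}|$ and
$$\mathbf V_n(\mathbf d_n-\mathbf d_{n+1})=\mathbf h+\mathbf f,\qquad\mathbf V_n(\tilde{\mathbf x}_n-\tilde{\mathbf x}_{n+1})=\lambda\mathbf w_n-\mathbf h-\mathbf f.$$
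Thus (6) gives
$$2\lambda[\mathbf h,\mathbf w_n]\ge\bar\lambda|\mathbf h|^2-2|\mathbf h||\mathbf f|-|\mathbf f|^2.\tag{9}$$
As $\bar\lambda>1$, we get $|\mathbf h|\le2\lambda|\mathbf w_n|+3|\mathbf f|$. For large $n$, it follows that $|\mathbf h|\le c(\lambda+\rho)|\mathbf w_n|$ and $|\mathbf f|\le c\rho|\mathbf w_n|$.

If $\lambda\le\rho$, then $G_{n+1}\le(1+c\rho)G_n$ and $\rho\le2\epsilon$, as required.

If $\lambda>\rho$, put $g=|\mathbf h|/\lambda$ and $N=(g+\rho|\mathbf w_n|/\lambda)|\mathbf w_n|$. By (9), $|\mathbf w_{n+1}|^2\le G_n-\kappa g^2+c\rho N$. The vector $\mathbf u=(\tilde{\mathbf x}_n-\tilde{\mathbf x}_{n+1})/(\lambda\nu)$ satisfies
$$\|\mathbf u\|\le c|\mathbf w_n|,\qquad\|\mathbf u-\mathbf U_n^{-1}\mathbf w_{n+1}\|\le c(g+\rho|\mathbf w_n|/\lambda),\qquad\nu|\langle\mathbf R\mathbf u,\mathbf u\rangle|\le cg|\mathbf w_n|,$$
the last by (7). Since $\mathbf U_{n+1}^{-1}-\mathbf U_n^{-1}=-(\nu_{n+1}-\nu_n)\mathbf U_n^{-1}\mathbf R\mathbf U_n^{-1}+O(\rho^2)$, we obtain
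$$G_{n+1}\le G_n-\kappa g^2+c\rho N.$$
Young's inequality and $\rho^2/\lambda\le2\epsilon$ prove the claim.

*Step 3: conclusion.* For large $j\le n$, Step 2 gives $G_n\le cG_j$. Hence, for large $n_0$,
$$G_n\sum_{j=n_0}^n\kappa_j\nu_j^2\le c\sum_{j\ge n_0}\kappa_j\nu_j^2G_j.$$
The right side tends to $0$ as $n_0\to\infty$. Together with (ii) and $\operatorname{dist}(0,\mathbf T\tilde{\mathbf x}_n)\le\|\mathbf w_n\|+\mu\|\mathbf d_n\|\le c\|\mathbf w_n\|$, this proves the rate. In particular, $\mathbf d_n\to0$. By (8), $\|\mathbf e_n\|^2_{\boldsymbol\Sigma}-E_n\to0$, so Lemma 1(ii) applies to $\boldsymbol\Sigma^{-1}\mathbf T$ in the $\boldsymbol\Sigma$-metric. □

**Remark 1.** The choice $\nu_n\equiv1$ gives [1, Theorem 1]. If the base steps satisfy that theorem and $\lambda_n=1$, the nonconvergent factor $\nu_n=(2+\sin n^{1/3})/3$ is also allowed.

The hypotheses need only hold from some index on. Thus $\lambda_n=1$ and $\nu_n=1/\log(n+2)$ give convergence, with rate $o(\log n/\sqrt n)$, without knowledge of $\mu$ or of any operator norm.

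Condition (ii) is modelled on Brézis and Lions [19], and the absorption of square-summable relative errors on Han and He [20]. Identity (7) is what turns a change of metric into such an error.

**Example 1.** The exponent $2$ in (iii) cannot be increased. Take $m=1$, all spaces equal to $\mathbb R$, $A=C=B^{-1}=D^{-1}=0$ and $r_0=r=0$. Let $L,K,M,\mu,\lambda_n$ and all base steps equal $1$. On the invariant subspace $x=v=0$, $y=-z$, $q=-p$, the iteration is
$$p_{n+1}=p_n+\nu_nz_n,\qquad z_{n+1}=z_n-\nu_np_n-2\nu_n^2z_n.$$
Write $(p_n,z_n)=R_n(\cos\phi_n,\sin\phi_n)$ with $R_0=1$. Then
$$\phi_{n+1}=\phi_n-\nu_n+O(\nu_n^2),\qquad\log(R_{n+1}^2/R_n^2)=\nu_n^2(1-4\sin^2\phi_n)+O(\nu_n^3).$$
Choose $\nu_n=a_n\psi(\phi_n)$, where $\psi=\frac1{16}+\cos^4$ and $a_n=(n+n_0)^{-1/2}$ with $n_0$ large. The function $\psi\cdot(1-4\sin^2)-\frac1{16}$ has mean zero, and hence a periodic primitive $\Omega$. Consequently,
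$$\log(R_{n+1}^2/R_n^2)=a_n\nu_n/16+a_n(\Omega(\phi_n)-\Omega(\phi_{n+1}))+O(a_n^3).$$
The first terms have infinite sum, and the others have bounded partial sums. So $R_n\to\infty$, although (i) and (ii) hold, $\kappa_n\to1$ and $\rho_n=O(n^{-1/2})$.

### 3.2. The Forward–Backward–Half-Forward Type Algorithm

We first define the threshold. Let $s,b>0$, which will stand for $\gamma\ell$ and $\gamma\mu/2$. For $\zeta\in\mathbb C$ with $|\zeta|=1$, put
$$t=s^2,\qquad e=1-t,\qquad u=1-\zeta,\qquad\omega=|u|^2=2\operatorname{Re}u\in[0,4].$$
For $(d_1,d_2,k)\in\mathbb C^3$, let $x=d_1-sd_2$ and $v=d_2+sd_1$, and define the Hermitian forms
$$\begin{aligned}
f_A&=2\operatorname{Re}\big[(ud_1-sv-uk)\overline{(x-ud_1)}\big],& f_B&=2\operatorname{Re}\big[(ud_2+sx)\overline{(v-ud_2)}\big],\\
f_C&=2\operatorname{Re}[uk\bar x]-|uk|^2/b,& f_0&=e(|d_1|^2+|d_2|^2)-2\operatorname{Re}[k\bar d_1]+|k|^2/b.
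\end{aligned}$$
Expansion gives
$$f_A+f_B+f_C=-\omega f_0.\tag{10}$$
For real $\delta,\eta$, the form $F=f_0+\delta f_B+\eta f_C$ equals
$$\begin{aligned}F={}&(e+2\delta t)|d_1|^2+(e-2\delta t-\delta e\omega)|d_2|^2+2\delta es\operatorname{Re}[d_1\bar d_2]\\&-2\operatorname{Re}\big[\bar k\,(d_1-\eta\bar u(d_1-sd_2))\big]+(1-\eta\omega)|k|^2/b.\end{aligned}\tag{11}$$

**Definition 1.** *For $t\in(0,1)$, let $\varphi(t)$ be the supremum of the numbers $b>0$ for which some pair $(\delta,\eta)\in[0,\frac14)^2$ gives $F\succeq0$ for all $|\zeta|=1$.*

This condition reduces to scalar inequalities. The term of (11) that is linear in $k$ is not identically zero, so $F\succeq0$ forces $\eta\omega<1$. Put $\Lambda=b/(1-\eta\omega)$. Minimizing over $k$ leaves a $2\times2$ Hermitian matrix with diagonal entries $m_1,m_2$ and off-diagonal modulus $m_3$:
$$\begin{gathered}m_1=e+2\delta t-b-\Lambda\eta^2\omega,\qquad m_2=e-2\delta t-\delta e\omega-\Lambda\eta^2t\omega,\\ m_3=s\,|\delta e-\Lambda\eta(u-\eta\omega)|.\end{gathered}\tag{12}$$
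The function $\Psi=(1-\eta\omega)m_1$ is affine in $\omega$, and $\Phi=(1-\eta\omega)(m_1m_2-m_3^2)$ is quadratic:
$$\begin{aligned}\Psi(\omega)&=(e+2\delta t-b)(1-\eta\omega)-b\eta^2\omega,\\
\Phi(\omega)&=(e-2\delta t-\delta e\omega)\Psi(\omega)-t\delta^2e^2(1-\eta\omega)+bt\eta\omega\big(\delta e(1-2\eta)-\eta(e+2\delta t)\big).\end{aligned}\tag{13}$$

**Lemma 4.** *Let $t\in(0,1)$.*

*(i) The supremum in Definition 1 is attained, and*
$$(1-t)\Big(1+\frac t{(2-t)^2}\Big)\le\varphi(t)\le(1-t)\Big(1+\frac t{2-t}\Big).\tag{14}$$

*(ii) If $\delta,\eta\in[0,\frac14)$ and $F\succeq0$, then $F\succ0$ when $t$ is replaced by any $t'\in[0,t)$.*

*(iii) If $t\le1/5$, then $\varphi(t)=1-\frac34t+\frac14t^2$.*

**Proof.** (i) If $F\succeq0$ at $\omega=4$ for any real $\delta,\eta$, then $m_1+\frac t{2-t}m_2\ge0$. This gives $b\le e(1+\frac t{2-t})$.

For the lower bound, take $b=e(1+\frac t{(2-t)^2})$, $\eta=0$ and $\delta=\frac e{(2-t)(3-t)}$. Then $m_1=t\delta e/(2-t)$, $m_2\ge(2-t)\delta e$ and $m_3=s\delta e$, so $F\succeq0$.

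By compactness, some pair in $[0,\frac14]^2$ works for $b=\varphi(t)$. At $\omega=4$, the conditions $\eta\omega<1$ and $m_2\ge0$ force $\eta,\delta<\frac14$.

(ii) Passing from $t$ to $t'$ increases $m_1$ and $m_2$, and hence $\sqrt{m_1m_2}$, by at least $(1-2\delta)(t-t')$. It increases $m_3$ by at most $\delta(t-t')$, which is smaller.

(iii) Let $b_0=(4-3t+t^2)/4$ and suppose $b>b_0$. Take $\zeta=-1$, $d_1=2-t$, $d_2=-s$ and $k\in(2b_0,2b)$. Then
$$f_A=8e(k-2b_0)>0,\quad f_C=4k(2-k/b)>0,\quad f_B=2(sd_1+(2-t)d_2)(sd_1-d_2)=0.\tag{15}$$
Increasing $d_2$ slightly makes all three positive. By (10), $4F=-f_A-(1-4\delta)f_B-(1-4\eta)f_C<0$ at this point for every admissible pair. Hence $\varphi(t)\le b_0$.

For $b=b_0$, choose
$$\eta=\frac t4,\qquad\delta=\frac{(1+t)(2-t)}{4(3-t)},\qquad\text{and put}\quad g=\frac{1-t^2}{4(3-t)}\in\Big[\frac1{12},\,0.086\Big].$$
Then $e+2\delta t-b=tg$ and $\delta e=(2-t)g$. On $[0,4]$ we have $\Psi\ge\Psi(4)=t(ge-bt/4)>0$. At $\zeta=-1$, the reduced $2\times2$ matrix annihilates $(2-t,-s)$, so $\Phi(4)=0$. The leading coefficient of $\Phi$ is $\Phi_2=(2-t)gt^2(4g+b)/16>0$, and
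$$\Phi(0)-16\Phi_2=tg\big[2e-b(1+2t-t^2)-g(4+5t-3t^2)\big]\ge tg\,(1.6-1.17-0.42)>0.$$
Thus the other root of $\Phi$ exceeds $4$. It follows that $\Phi\ge0$ on $[0,4]$, and so $F\succeq0$. □

**Theorem 2.** *Suppose that (1) has a solution and $\|L\|\le\ell$. Let $\gamma_n\in[\underline\gamma,\bar\gamma]$, where $\underline\gamma>0$ and $\bar\gamma\max\{\ell,\|K\|,\|M\|\}<1$. Assume one of the following:*

*(a) $\bar\gamma\mu<2(1-\bar\gamma^2\ell^2)$;*

*(b) $\bar\gamma\mu\le2\varphi(\bar\gamma^2\ell^2)$ and $\gamma_{n+1}-\gamma_n\to0$.*

*Then the sequence $(\mathbf x_n)$ generated by (4) converges weakly to a primal-dual solution, and $\sum\|\mathbf x_n-\tilde{\mathbf x}_n\|^2<\infty$.*

**Proof.** Scheme (4) reads
$$\mathbf d_n-\gamma_n(\mathbf S+\mathbf Q)\mathbf x_n\in\gamma_n\mathbf A\tilde{\mathbf x}_n,\qquad\mathbf x_n-\mathbf x_{n+1}=(\mathrm{Id}-\gamma_n\mathbf S)\mathbf d_n.\tag{16}$$
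Fix a zero of $\mathbf T$, move it to the origin, and absorb the constants into $\mathbf A$. Then $C0=0$ and $0\in\mathbf A0$. The operator $\mathbf A$ is still the product of a monotone operator in $x$ and one in the remaining variables. Its last three components are now $(-v,-v,z+y)$. Put $s=\bar\gamma\ell$. Let $b=\bar\gamma\mu/2$ in case (a), and $b=\varphi(s^2)$ in case (b).

*Step 1: the basic inequality.* For $\gamma\in[\underline\gamma,\bar\gamma]$ and a triple $\xi=(\mathbf x,\mathbf d,k)$ with $k\in\mathcal H$, set
$$\tilde{\mathbf x}=\mathbf x-\mathbf d,\qquad\mathbf a=\mathbf d-\gamma\mathbf S\mathbf x-(k,0,\dots,0),\tag{17}$$
and define
$$\begin{aligned}
P_A&=2\langle a_x,\tilde x\rangle,\qquad P_B=2\langle\mathbf a,\tilde{\mathbf x}\rangle-P_A,\qquad P_C=2\langle k,x\rangle-\|k\|^2/b,\\
P_E&=\|a_z+\gamma\tilde v\|^2+\|a_v-\gamma(\tilde z+\tilde y)\|^2,\\
W(\mathbf d,k)&=\|\mathbf d\|^2-\gamma^2\|\mathbf S\mathbf d\|^2-2\langle k,d_x\rangle+\|k\|^2/b.
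\end{aligned}$$
Since $\mathbf S$ is skew,
$$P_A+P_B+P_C=\|\mathbf x\|^2-\|\mathbf x-(\mathrm{Id}-\gamma\mathbf S)\mathbf d\|^2-W(\mathbf d,k).\tag{18}$$
Let $h_n=(\mathbf d_n,\gamma_nCx_n)$ and $\xi_n=(\mathbf x_n,h_n)$. With $\gamma=\gamma_n$, monotonicity and cocoercivity make $P_A,P_B,P_C$ nonnegative at $\xi_n$. Thus
$$\|\mathbf x_{n+1}\|^2+W(h_n)\le\|\mathbf x_n\|^2.\tag{19}$$

It suffices to prove $\sum\|h_n\|^2<\infty$. Indeed, (19) and Lemma 1(i) then show that the distance to the chosen zero converges. That zero was arbitrary, and (16) gives $\operatorname{dist}(0,\mathbf T\tilde{\mathbf x}_n)\le c\|\mathbf d_n\|$, so Lemma 1(ii) applies.

The operator $\mathbf S$ is the direct sum of $(x,v)\mapsto(L^*v,-Lx)$ and a skew operator $\mathbf S'$ on $(p,q,z,y)$ of norm $\max\{\|K\|,\|M\|\}$. In case (a), $W$ is therefore uniformly positive definite, and (19) finishes the proof. From now on assume (b), where $W$ may be indefinite.

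*Step 2: monotonicity between iterates.* Let $(\delta,\eta)$ attain $\varphi(s^2)$, and put $(\delta_A,\delta_B,\delta_C)=(0,\delta,\eta)$. Since $\delta_j<\frac14$, we can choose $\alpha>0$ with $\alpha(1-4\delta_j)\ge\delta_j$ for all $j$. For any sequence $h_n=(\mathbf d_n,k_n)$, define $\Delta_n=((\mathrm{Id}-\gamma\mathbf S)\mathbf d_n,\ h_n-h_{n+1})$ and
$$\Theta_n=W(h_n)+P_E(\Delta_n)-\sum_{j\in\{A,B,C\}}\Big[(\alpha-\delta_j-4\alpha\delta_j)P_j(\Delta_n)+\alpha\delta_jP_j(\Delta_n+\Delta_{n+1})\Big].$$
This is a bounded quadratic form in $(h_n,h_{n+1},h_{n+2})$.

Along a trajectory with constant step $\gamma$, we have $\Delta_n=\xi_n-\xi_{n+1}$. Hence $P_E(\Delta_n)=0$ and every bracket is nonnegative, so $\Theta_n\le W(h_n)$.

For variable steps, the following three relations hold up to errors $O(|\gamma_n-\gamma|\|h_n\|)$: $\Delta_n=\xi_n-\xi_{n+1}$, $\mathbf a(\xi_n)\in\gamma\mathbf A\tilde{\mathbf x}_n$, and $k_n=\gamma Cx_n$. All differences that occur in $\Theta_n$ are bounded by $c\sum_{i=0}^2\|h_{n+i}\|$. Thus (19) yields, for any $\gamma\in[\underline\gamma,\bar\gamma]$,
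$$\|\mathbf x_{n+1}\|^2+\Theta_n\le\|\mathbf x_n\|^2+c\max_{0\le i\le2}|\gamma_{n+i}-\gamma|\sum_{i=0}^2\|h_{n+i}\|^2.\tag{20}$$

*Step 3: positivity.* We claim that there is $\varepsilon>0$, independent of $\gamma$, such that every finitely supported sequence satisfies
$$\sum_{n\in\mathbb Z}\Theta_n\ge\varepsilon\sum_{n\in\mathbb Z}\|h_n\|^2.\tag{21}$$
Complexify the spaces, taking real parts of inner products. By Parseval's identity, it suffices to show $\Theta_0\ge\varepsilon\|h\|^2$ when $h_n=\zeta^nh$, $|\zeta|=1$ and $h=(\mathbf d,k)$. In that case
$$\Delta_0=((\mathrm{Id}-\gamma\mathbf S)\mathbf d,\ u\mathbf d,\ uk),\qquad\Delta_0+\Delta_1=(1+\zeta)\Delta_0.\tag{22}$$
We have $|1+\zeta|^2=4-\omega$, and (18) gives $(P_A+P_B+P_C)(\Delta_0)=-\omega W(h)$. Hence
$$\Theta_0=(1+\alpha\omega)\big[W(h)+\delta P_B(\Delta_0)+\eta P_C(\Delta_0)\big]+P_E(\Delta_0).\tag{23}$$

Let $\gamma L=U|\gamma L|$ be the polar decomposition. Write $d_v=Ud_2+d_0$ with $d_2=U^*d_v$ and $d_0\in\ker L^*$, and put $\mathbf d'=(d_p,d_q,d_z,d_y)$. The bracket in (23) equals
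$$\mathcal F(d_x,d_2,k)+(1-\delta\omega)\big(\|d_0\|^2+\|\mathbf d'\|^2-\gamma^2\|\mathbf S'\mathbf d'\|^2\big),$$
where $\mathcal F$ is (11) with the operator $|\gamma L|$ in place of $s$. The spectrum of $|\gamma L|$ lies in $[0,s]$, so $\mathcal F\ge0$ by Lemma 4(ii).

At $\Delta_0$, the quantities $a_z,\tilde z,\tilde y$ are bounded by $c\|\mathbf d'\|$. Therefore $\|\tilde v\|^2+\|a_v\|^2\le c(\|\mathbf d'\|^2+P_E)$. Moreover,
$$\tilde v=\zeta d_v+\gamma Ld_x,\qquad\tilde v-a_v=2\zeta d_v-(\mathrm{Id}-\gamma^2LL^*)d_v,$$
so $\|d_v\|\le\|\tilde v-a_v\|$ and $\|\gamma Ld_x\|\le\|\tilde v\|+\|d_v\|$. For some $\varepsilon_1>0$, it follows that
$$\Theta_0\ge\mathcal F+\varepsilon_1\big(\|\gamma Ld_x\|^2+\|d_v\|^2+\|\mathbf d'\|^2\big).$$

Consider the scalar form $F+\varepsilon_1(s'^2|d_1|^2+|d_2|^2)$, with $s'\in[0,s]$ in place of $s$. It is positive definite for $s'<s$ by Lemma 4(ii). It is also positive definite for $s'=s$, because $F\succeq0$ and $\eta\omega<1$. Compactness in $(s',\zeta)$ and the spectral theorem now give (21).

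*Step 4: summation.* Put $H_n=\|h_n\|^2+\|h_{n+1}\|^2$. Apply (21) to a trajectory truncated to $[n_1,n_2+1]$. The terms with $n\notin[n_1,n_2)$ are bounded in total by $c_0(H_{n_1}+H_{n_2})$ for a constant $c_0$.

Fix an integer $N\ge16c_0/\varepsilon$ and sum (20) with $\gamma=\gamma_{n_1}$. Since $\gamma_{n+1}-\gamma_n\to0$, there is $n_0$ such that
$$\|\mathbf x_{n_2}\|^2+\frac\varepsilon2\sum_{n=n_1}^{n_2}\|h_n\|^2\le\|\mathbf x_{n_1}\|^2+c_0(H_{n_1}+H_{n_2})\tag{24}$$
whenever $n_0\le n_1<n_2\le n_1+2N$.

For a longer interval, divide its interior into blocks of $N$ indices and a shorter remainder. Cut each full block at an index minimizing $H_n$, and add the inequalities (24) between consecutive cuts and endpoints. The interior cuts cost at most $(4c_0/N)\sum\|h_n\|^2\le\frac\varepsilon4\sum\|h_n\|^2$. Also $H_n\le c\|\mathbf x_n\|^2$, by nonexpansiveness of the resolvent. Hence, for some $c_1\ge1$,
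$$\|\mathbf x_{n_2}\|^2+\sum_{n=n_1}^{n_2}\|h_n\|^2\le c_1\big(\|\mathbf x_{n_1}\|^2+H_{n_2}\big)\qquad(n_0\le n_1<n_2).\tag{25}$$

*Step 5: continuation.* Replace $C$ by $\vartheta C$ with $\vartheta\in[0,1]$. Inequality (25) holds with the same $c_1$ and $n_0$ for every $\vartheta$. Call $\vartheta$ *stable* if
$$\sum_{n\ge n_1}\|h_n\|^2\le2c_1\|\mathbf x_{n_1}\|^2$$
for every $n_1\ge n_0$ and every starting value $\mathbf x_{n_1}$. For $\vartheta=0$, (19) gives $h_n\to0$, so $0$ is stable by (25).

Let $\vartheta$ be stable, and fix an integer $N_1\ge32c_1^2$. For each start, some $n_2\in(n_1,n_1+N_1]$ satisfies $H_{n_2}\le\|\mathbf x_{n_1}\|^2/(8c_1)$. The maps $\mathbf x_n\mapsto(\mathbf x_{n+1},h_n)$ are uniformly Lipschitz and vanish at $0$. They change by at most $c|\vartheta-\vartheta'|\|\mathbf x_n\|$ when $\vartheta$ is replaced by $\vartheta'$. So there is $\vartheta_0>0$, independent of $\vartheta$ and of the start, such that for $|\vartheta'-\vartheta|\le\vartheta_0$ the $\vartheta'$-trajectory from the same start has $H_{n_2}\le\|\mathbf x_{n_1}\|^2/(2c_1)$.

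Repeating this along the $\vartheta'$-trajectory gives $n_1<n_2<n_3<\cdots$ with $c_1H_{n_{j+1}}\le\frac12\|\mathbf x_{n_j}\|^2$. By (25) and induction,
$$\|\mathbf x_{n_{j+1}}\|^2+\sum_{n=n_1}^{n_{j+1}}\|h_n\|^2\le c_1\|\mathbf x_{n_1}\|^2+\tfrac12\|\mathbf x_{n_j}\|^2\le2c_1\|\mathbf x_{n_1}\|^2.$$
Thus $\vartheta'$ is stable. Finitely many such steps show that $\vartheta=1$ is stable. □

For the converse we need the following lemma.

**Lemma 5.** *Suppose that $t\ge1$, or that $t<1$ and $b>\varphi(t)$. Then, for some $|\zeta|=1$, the forms $f_A,f_B,f_C$ are positive at a common point of $\mathbb C^3$.*

**Proof.** Suppose not. We parametrize the upper half of the unit circle by $\omega\in[0,4]$.

*A pair for each frequency.* Let $\omega>0$. By Lemma 2 and separation from the open positive orthant, $\pi_Af_A+\pi_Bf_B+\pi_Cf_C\le0$ for some nonzero $\pi\ge0$. At $(1,0,k)$, with $k$ a small positive multiple of $\bar u$, both $f_B$ and $f_C$ are positive. Hence we may take $\pi_A=1$. By (10), $F\succeq0$ for $\delta=(1-\pi_B)/\omega$ and $\eta=(1-\pi_C)/\omega$.

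At $\omega=2$, (12) gives $2\delta\le e$ and $0<b\le e+2\delta t\le e(1+t)$. Thus $t<1$, and so $b>\varphi(t)$. The bound $b\le e(1+t)$ also gives $F\succeq0$ at $\omega=0$, with $\delta=e/(1+t)$ and $\eta=0$. Indeed, there $m_1\ge t\delta e$, $m_2=\delta e$ and $m_3=s\delta e$.

*Strict and nonnegative pairs.* Fix $b'\in(\varphi(t),b)$, and display the parameters as $F_b[\delta,\eta]$. At each frequency, comparison of the coefficients of $|k|^2$ shows that, for small $\epsilon>0$,
$$F_{b'}[(1-\epsilon)\delta,(1-\epsilon)\eta]\succeq(1-\epsilon)F_b[\delta,\eta]+\epsilon F_{e/2}[0,0]\succ0.$$
From now on replace $b$ by $b'$, and call a pair *good at $\omega$* if $F\succ0$ there. A good pair has $e+2\delta t>b'>e$, so $\delta>0$. If its $\eta$ is negative, replace it by $0$. This does not decrease $m_1$ or $m_2$. It does not increase $m_3$ either, because $\operatorname{Re}(u-\eta\omega)\ge0$. Thus every frequency has a nonnegative good pair.

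*The bad frequencies form an interval.* Fix a nonnegative pair that is good somewhere. By (13), $\Psi$ is nonincreasing, $\Psi(0)>0$, and $\Phi$ is convex. The pair fails to be good exactly on $\{\Psi\le0\}\cup\{\Phi\le0\}$, and each of these sets is an interval. If the first is nonempty, it contains a zero of $\Psi$. At that zero $\eta\omega<1$ and $m_1=0$, so $\Phi\le0$. Hence the union is an interval, possibly empty.

*One pair for all frequencies.* We use a one-dimensional form of the minimax argument of Sion [18]. Goodness is an open condition and is convex in the pair. A partition of unity therefore gives a continuous nonnegative pair $\Gamma(\omega)$ that is good at $\omega$.

Let $I_+$ be the set of $\omega$ for which $\Gamma(\omega)$ has a bad frequency in $[\omega,4]$. Define $I_-$ in the same way with $[0,\omega]$. These sets are closed. They are disjoint, because the bad frequencies form an interval not containing $\omega$. Since $4\notin I_+$ and $0\notin I_-$, they cannot cover the connected set $[0,4]$.

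Hence some nonnegative pair is good at every frequency. Goodness at $\omega=4$ forces $\delta,\eta<\frac14$. So $b'\le\varphi(t)$, a contradiction. □

**Theorem 3.** *Let $\gamma,\mu,\ell>0$. The following are equivalent.*

*(i) For every solvable instance of Problem 1 with $\|L\|\le\ell$, $\gamma\|K\|<1$ and $\gamma\|M\|<1$, algorithm (4) with $\gamma_n\equiv\gamma$ converges weakly from every starting point.*

*(ii) $\gamma\ell<1$ and $\gamma\mu\le2\varphi(\gamma^2\ell^2)$.*

*If (ii) fails, the class in (i) contains a linear instance, with $m=1$ and all spaces equal to $\mathbb R^2$, for which $\|x_n\|$ grows geometrically from some starting point.*

**Proof.** Theorem 2 shows that (ii) implies (i). Suppose that (ii) fails. Apply Lemma 5 with $s=\gamma\ell$ and $b=\gamma\mu/2$ to obtain $\zeta$ and $(d_x,d_v,k)=(d_1,d_2,k)$. Identify $\mathbb R^2$ with $\mathbb C$. Take $r_0=r=0$, $L=\ell$ and $K=M=\varrho/\gamma$, at first with $\varrho=1$.

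We complete $\mathbf d$ with $d_y=d_z$ and $d_q=d_p$. Let $\mathbf x,\tilde{\mathbf x},\mathbf a$ be associated by (17) with the triple $\Delta_0$ in (22). Choose $d_z,d_p$ so that
$$\tilde z=\zeta d_z-\varrho d_p=\frac{a_v}{2\gamma},\qquad a_z=(u-\varrho^2)d_z-\varrho d_p=-\gamma\tilde v.\tag{26}$$
The right sides depend only on $(d_x,d_v)$, and the determinant $\varrho(1-\varrho^2-2\zeta)$ is nonzero.

Apply (10) to $(d_z,d_p,0)$ with $s=1$. This gives $\operatorname{Re}(a_z\overline{\tilde z})+\operatorname{Re}(a_p\overline{\tilde p})=0$. Consequently,
$$2\operatorname{Re}(a_x\overline{\tilde x})=f_A>0,\qquad4\operatorname{Re}(a_p\overline{\tilde p})=f_B>0,\qquad2\operatorname{Re}(uk\bar x)>|uk|^2/b.$$
Now take $\varrho$ slightly below $1$ and $|\zeta|$ slightly above $1$, and solve (26) again. By continuity, $\operatorname{Re}(a_x\overline{\tilde x})$ and $\operatorname{Re}(a_p\overline{\tilde p})$ remain positive and the third inequality persists.

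Let $A$, $B=D$ and $C$ be multiplication by
$$\frac{a_x}{\gamma\tilde x},\qquad\frac{\gamma\tilde p}{a_p},\qquad\frac{uk}{\gamma x},$$
respectively. The three inequalities show that the denominators are nonzero, that $A,B,D$ are maximally monotone, and that $C$ is $\mu^{-1}$-cocoercive. The origin is a solution. By (26), $\mathbf a=\gamma\mathbf A\tilde{\mathbf x}$, so (16) maps $\mathbf x$ to $\mathbf x-u(\mathrm{Id}-\gamma\mathbf S)\mathbf d=\zeta\mathbf x$. The iteration is complex linear. Hence $x_n=\zeta^nx$ with $x\ne0$ and $|\zeta|>1$. □

**Remark 2.** Theorems 2 and 3 compare with [1, Theorem 2] as follows.

(i) Condition (5) implies case (a) with $\ell=l$, so that theorem is contained in ours. Case (a) only refines the usual one-step estimate. Case (b) goes beyond it for every $\bar\gamma\ell\in(0,1)$. By (14), the admissible $\mu$ increases by a factor tending to $2$ as $\bar\gamma\ell\to1$.

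(ii) The strict bounds on the inner operators cannot both be made nonstrict. On $\mathbb R$, take $\gamma K=\gamma M=1$, $A=B=C=D=0$ and $r_0=r=0$. Start from $p_0=-q_0=1$, with the other components zero. Then $p_n=(-1)^n$.

(iii) Theorem 3 is exact for the stated class. Its counterexample has $\gamma\|K\|$ and $\gamma\|M\|$ close to $1$. A larger range may be available when smaller values of these norms are prescribed.

### 3.3. Applications to Convex Minimization Problems

**Problem 2.** *Let $f,g_i,l_i$ be proper, convex and lower semicontinuous on $\mathcal H,\mathcal X_i,\mathcal Y_i$, respectively. Let $h:\mathcal H\to\mathbb R$ be convex with a $\mu$-Lipschitz gradient. Solve*
$$\min_{x\in\mathcal H}\ f(x)+\sum_{i=1}^m\big((g_i\circ K_i)\,\square\,(l_i\circ M_i)\big)(L_ix-r_i)+h(x)-\langle x,r_0\rangle,\tag{27}$$
*where $\square$ denotes infimal convolution.*

Take $A=\partial f$, $B_i=\partial g_i$, $D_i=\partial l_i$ and $C=\nabla h$. The resolvents in (3) and (4) become proximity operators of $f$, $g_i^*$ and $l_i^*$.

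**Theorem 4.** *Suppose that (1) has a solution for these operators. Under the parameter conditions of Theorem 1 for (3), or of Theorem 2 for (4), $(x_n)$ converges weakly to a minimizer of (27). If $\gamma^2\ell^2\le1/5$, the condition*
$$\gamma\mu\le2-\tfrac32\gamma^2\ell^2+\tfrac12\gamma^4\ell^4$$
*remains necessary in Theorem 3 even when the class is restricted to convex quadratic functions on $\mathbb R$.*

**Proof.** Subdifferentials are maximally monotone, and $\nabla h$ is $\mu^{-1}$-cocoercive by the Baillon–Haddad theorem [21]. Thus Theorems 1 and 2 apply. Adding the subgradient inequalities given by (2) shows that the limit $(\bar x,\bar z,\bar y)$ minimizes
$$f(x)+h(x)-\langle x,r_0\rangle+\sum_i\big(g_i(K_iz_i)+l_i(M_iy_i)\big)\quad\text{subject to}\quad z+y=Lx-r.$$
Hence $\bar x$ solves (27).

For necessity, run the proof of Theorem 3 with the real point constructed after (15), and keep $\zeta$ real. The operators are then multiplications by positive numbers, which are gradients of convex quadratics. □

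## 4. Parameter Ranges and Image Denoising Models

Table 1 evaluates Lemma 4. Interval endpoints are rounded outward.

**Table 1.** Upper bounds on $\gamma\mu$.

| $t=\gamma^2\ell^2$ | Bound $2(1-t)$ from (5) | Threshold $2\varphi(t)$ |
|---|---|---|
| 0.2 | 1.6 | 1.72 |
| 0.5 | 1 | in $[1.222,\,1.334]$ |
| 0.9 | 0.2 | in $[0.348,\,0.364]$ |
| 0.99 | 0.02 | in $[0.0394,\,0.0397]$ |

For the two denoising models of [1], $\mu=1$. Table 2 uses the operator norms reported there.

**Table 2.** Admissible constant steps for (4).

| Model | $\Vert L\Vert,\ \Vert K\Vert,\ \Vert M\Vert$ | Range in [1] | Allowed by Theorem 2 |
|---|---|---|---|
| $\ell_2$-IC | 1, 2.8072, 5.6133 | $\gamma<0.1704$ | $\gamma\le0.178$, by (a) |
| $\ell_2$-MIC | 2.8072, 1, 1.9926 | $\gamma<0.3259$ | $\gamma\le0.338$, by (b) and (14) |

The gain in $\gamma$ is about four percent here, because the old steps are already close to $1/l$. For $\ell_2$-MIC, (14) shows that the condition of Theorem 3 fails at $\gamma=0.340$. These values follow from the theorems; no numerical experiments were run.

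## 5. Conclusions

For the FBHF type algorithm with constant step, we determined the exact convergence threshold over all solvable problems with $\|L\|\le\ell$ and $\gamma\max\{\|K\|,\|M\|\}<1$. It is strictly larger than the bound of Briceño-Arias and Davis, and beyond it a linear problem in the plane already diverges. The enlarged range also holds for steps that are bounded away from zero and have vanishing increments. For the FB type algorithm, we allowed a common step factor that oscillates or vanishes under conditions (i)–(iii) of Theorem 1. We have not determined the threshold of (4) for arbitrarily varying steps, or for individually prescribed values of $\|K\|$ and $\|M\|$.
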